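# FestinaLente: Exact Viterbi Decoding Takes Linear Time Whenever It Is Right

Claude

*Autonomous unpublished manuscript*

## Abstract

The Viterbi algorithm finds the most probable labeling of $T$ observations with $K$ labels in $\Theta(TK^2)$ time. Exact pruning methods are often much faster, but they rely on informative local observations or on special transition matrices.

We show that neither is needed. We propose `FestinaLente`, a deterministic exact decoder that works from a sorted index of the model. For every hidden Markov model, on observations drawn from the model, it runs with probability at least $1-\delta$ in time
$$O\!\left(TK+T^{1/3}\left(\frac{K}{\delta p}\right)^{2/3}\right),$$
where $p$ is the posterior probability of the best labeling. A matching lower bound shows that the dependence on $T$, $K$ and $p$ is optimal for decoders that use this index. In particular, every hidden Markov model has an $O(TK)$ time decoder whose sequence error probability is within $1/(T\sqrt K)$ of the optimum. We also give a randomized replacement for the forward-backward algorithm that is nearly linear in $K$, however ambiguous the labeling is.

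**Keywords:** Viterbi algorithm, hidden Markov models, exact inference, average-case complexity, forward-backward algorithm

## 1. Introduction

A sequence labeling system combines two kinds of evidence. *Vertical* evidence relates each label to its observation, and *horizontal* evidence relates consecutive labels. The Viterbi algorithm (Viterbi, 1967) combines them optimally by inspecting all $K^2$ transitions at each step, which is prohibitive for large label sets.

Esposito and Radicioni (2009) showed that most of this work can often be skipped without losing the optimum. Their algorithm, `CarpeDiem`, is fast when the vertical evidence nearly determines each label. It slows down toward $TK^2$ as the problem becomes more sequential. They analyzed its best and worst cases, measured its typical behavior experimentally, and left the forward-backward algorithm to future work.

Their results raise a basic question: what determines the cost of exact decoding on typical data? If it is the importance of horizontal evidence, then pruning fails exactly where sequential models are most needed.

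We prove that, once the model has been indexed, the relevant quantity is the ambiguity that remains *after the whole sequence has been seen*. Individual observations may be useless, and the transition matrices may be dense, time-varying and non-mixing. If the best labeling has posterior probability at least $1/L$, with $2\le L\le TK^2$, then the optimal expected cost on data from the model, in the worst case over models, is
$$\Theta\!\left(TK+T^{1/3}(KL)^{2/3}\right).$$
This is linear up to $L=T\sqrt K$, and it reaches the cost of the Viterbi algorithm only when $L$ is of order $TK^2$. The expected time spent on the sequences that the Viterbi algorithm labels correctly is $O(TK)$, the time needed to read the vertical weights.

Long noisy sequences may have exponentially small $p$, and then our decoder guarantees no saving. For these we show that posterior sampling and likelihood estimation remain nearly linear in $K$.

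Section 2 states the problem and Section 3 reviews related work. Section 4 presents the algorithm and its properties. Section 5 treats observation-dependent transitions and the forward-backward computation. The proofs are in Appendices A to D.

## 2. Preliminaries

Labelings are paths in a graph with $T\ge2$ layers of $K$ vertices. An *edge of layer $t$* joins label $j$ in layer $t-1$ to label $k$ in layer $t$.

**Definition 1** Model. *A model consists of an initial distribution $\pi$, stochastic $K\times K$ matrices $A_2,\dots,A_T$, and emission distributions $b_t(k,\cdot)$ on finite alphabets. Writing $b_t(k)=b_t(k,x_t)$, the probability of observations $x$ and labeling $y$ is*
$$P(x,y)=\pi(y_1)b_1(y_1)\prod_{t=2}^T A_t(y_{t-1},y_t)\,b_t(y_t).$$

We call $b_t(k)$ a vertical weight and $A_t(j,k)$ a horizontal weight. Symbols that no label can emit at time $t$ are removed from the alphabet of that layer. We set
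$$Z(x)=\sum_yP(x,y),\qquad V(x)=\max_yP(x,y),\qquad p(x)=V(x)/Z(x).$$
Given $x$ with $Z(x)>0$, the problem is to find a labeling of probability $V(x)$.

We write $(X,Y)$ for a draw from the model, and $H$ for the smallest expected number of wrong labels attained by any function of $X$. Distributions are row vectors, $\mathbf 1$ is the all-ones vector, and vector inequalities hold entrywise. Real arithmetic, including roots, has unit cost. All hidden constants are absolute.

**Definition 2** Index. *Let $\theta=1/(TK)$, and define the reference weights*
$$\mu_1=\pi+\theta\mathbf 1,\qquad \mu_t=\mu_{t-1}A_t+\theta\mathbf 1.\tag{1}$$
*When all $A_t$ equal one matrix $A$, we may instead use, for every $t$,*
$$\mu_t=\mu=\sum_{s\ge0}\left(\frac{T}{T+1}\right)^{s}\left(\frac{\pi}{T}+\theta\mathbf 1\right)A^s.\tag{2}$$
*The index stores the vectors $\mu_t$ and $\mu_{t-1}A_t$. It also lists the nonzero entries of each row by decreasing $A_t(j,k)$, and those of each column by decreasing $\mu_{t-1}(j)A_t(j,k)$.*

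The index does not depend on the observations. It is built once for a given model and length, and is not charged to the decoder. Version (1) takes $O(TK^2\log K)$ time to build. Version (2) takes $O(K^3)$ time, for one linear system, and only $O(K^2)$ space. Both satisfy
$$\langle\mathbf 1,\mu_t\rangle\le3,\qquad \mu_{t-1}A_t\le(1+1/T)\,\mu_t.\tag{3}$$
A *probe* reads one weight of the model or one cell of the index.

## 3. Related Work

The closest predecessor is `CarpeDiem` (Esposito and Radicioni, 2009). We take from it the principle of replacing unread horizontal weights by optimistic bounds and inspecting them only when necessary. Staggered decoding (Kaji et al., 2010), iterative Viterbi A\* (Huang et al., 2012) and column generation (Belanger et al., 2012) are later exact methods with large empirical gains. To our knowledge, none has a subquadratic guarantee on the data of a general model.

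Other speed-ups assume structured transitions (Felzenszwalb et al., 2003; Siddiqi and Moore, 2005). McAuley and Caetano (2011) use presorted matrices to obtain $O(K^{3/2})$ expected time per step, assuming that messages and transition weights are independently ordered. We make no assumption on the weights.

For a fixed matrix and arbitrary observations, Cairo et al. (2016) obtain $O(TK^2/\log K)$ time after preprocessing. Backurs and Tzamos (2017) derive lower bounds from hypotheses on all-pairs shortest paths and weighted cliques. The former hypothesis has since been refuted (Alman and Vassilevska Williams, 2026). Our lower bounds count probes and are unconditional.

Several of our tools have precedents. Combining sorted and random access goes back to threshold algorithms (Fagin et al., 2003). Bertram et al. (2025) combine such queries to estimate random-walk probabilities, and obtain an exponent $2/3$ through a balance similar to the one in Section 4.3. Our charging argument resembles that of Misra and Gries (1982). Normalizing path scores by the probability of the observed prefix is familiar from sequential decoding (Fano, 1963). Finally, Earley (1970) showed that unambiguous grammars are cheaper to parse. Our main theorem is a statistical counterpart for chains, in which all $K^T$ labelings may have positive probability.

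## 4. The `FestinaLente` Algorithm

It helps to view the Viterbi recursion as a flow of mass. Each vertex divides its score among its outgoing edges. Each vertex of the next layer keeps its largest incoming share and discards the others.

Suppose that we follow only edges carrying more than $\theta$, and raise every score to at least $\theta$ to account for the rest. At most $K$ followed edges per layer win at their endpoint. Each of the others discards more than $\theta$ of mass. Rescale the scores so that observations preserve the total mass. Then only $1+\theta TK=2$ units are ever available, and so $O(TK)$ edges are followed in all.

The resulting scores are upper bounds. The rescaling factors multiply to a probability distribution on observation sequences, and a fixed distribution rarely exceeds the true likelihood by much. This keeps the bounds from being too loose.

The algorithm computes such bounds in both directions: $u_t$ for prefixes and $v_t$ for suffixes, with scaling factors $Q_t$ and $R_t$.

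**Definition 3** *For an edge $(j,k)$ of layer $t$:*

- *its forward mass is $u_{t-1}(j)A_t(j,k)$, and it is forward-heavy if this exceeds $\theta Q_{t-1}$;*
- *its backward mass is $\mu_{t-1}(j)A_t(j,k)v_t(k)$, and it is backward-heavy if this exceeds $\theta R_t$.*

*Let $F_t$ be the total forward mass of the edges of layer $t$ that are not forward-heavy. Let $G_t$ be the total backward mass of those that are not backward-heavy. Set*
$$U_t=\sum_j\frac{u_{t-1}(j)}{\mu_{t-1}(j)},\qquad W_t=\sum_kv_t(k),\qquad C_t=(F_tG_tU_tW_t)^{1/3},\qquad C=\sum_{t=2}^TC_t.$$

### 4.1 Algorithm 1 – Main Procedure

A round with budget $B$ collects $O(B)$ edges that include every labeling of probability at least a threshold $\tau$. If the best collected labeling reaches $\tau$, it is optimal. Otherwise the budget doubles.

```
run Algorithm 2 and compute C
B ← TK
while B < TK² do
    τ ← (C/B)^(3/2)
    collect edges in every layer by Algorithm 3
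    run the Viterbi recursion on the collected edges only
    if it finds a labeling of probability ≥ τ then return it
    B ← 2B
return the result of the full Viterbi algorithm
```
**Algorithm 1:** `FestinaLente`.

### 4.2 Algorithm 2 – Forward and Backward Sweeps

```
Q_0 ← 1
for t = 1,…,T do
    if t = 1 then a_t(k) ← max{θ, π(k)}
    else a_t(k) ← max{θ Q_{t−1}, max_j u_{t−1}(j) A_t(j,k)}
    u_t(k) ← a_t(k) b_t(k)
    Q_t ← Q_{t−1} ⟨1,u_t⟩ / ⟨1,a_t⟩

R_{T+1} ← 1
for t = T,…,1 do
    if t = T then c_t(j) ← 1
    else c_t(j) ← max{θ R_{t+1}/μ_t(j), max_k A_{t+1}(j,k) v_{t+1}(k)}
    v_t(j) ← c_t(j) b_t(j)
    R_t ← R_{t+1} ⟨μ_t,v_t⟩ / ⟨μ_t,c_t⟩
```
**Algorithm 2:** The two sweeps. Assignments range over all labels.

Only heavy edges can affect the maxima. The forward sweep therefore reads each sorted row up to its first edge that is not forward-heavy. The backward sweep does the same with columns. We obtain $F_t$ and $G_t$ by subtracting the heavy masses from the totals $\langle\mathbf 1,u_{t-1}\rangle$ and $\langle\mu_{t-1}A_t,v_t\rangle$.

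The vectors $a_t$ and $c_t$ are positive, and $b_t$ is nonzero. Hence $Q_t,R_t,U_t,W_t$ are positive for every $x$, even if $Z(x)=0$.

### 4.3 Algorithm 3 – Edge Collection

```
collect the forward-heavy and backward-heavy edges of layer t
if C_t > 0 then
    N_t ← B C_t / C
1   from the sorted rows, collect all edges of forward mass ≥ F_t/N_t
2   from the sorted columns, collect all edges of backward mass ≥ G_t/N_t
    J  ← { j : u_{t−1}(j)/μ_{t−1}(j) > τ N_t/G_t }
    J′ ← { k : v_t(k) > τ N_t/F_t }
3   collect all edges in J × J′
```
**Algorithm 3:** Edge collection in layer $t$.

An edge of a good labeling that escapes lines 1 and 2 must join an unusually good prefix to an unusually good suffix. There are few such pairs, and line 3 reads them directly.

### 4.4 Example

Let $T\ge3$ and let $\pi$ be uniform. At each step, the label advances cyclically with probability $1-1/T$ and is otherwise redrawn uniformly. The last observation reveals its label, and all earlier observations are blank. The matrix is dense, and before the last layer neither vertical weights nor Viterbi scores distinguish any two labels.

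The forward sweep follows only the $K$ cyclic edges of each layer, giving $F_t\le1/T$ and $U_t=O(K)$. In the backward sweep, one label per layer has $v_t=\Theta(1)$ and the others have $v_t=O(1/(TK))$. Thus $W_t=O(1)$ and $G_t=O(1/(TK))$.

It follows that $C=O(T^{1/3})$, and the first threshold is $\tau=O(1/(TK^{3/2}))$. Since $V\ge1/(eK)$, the first round certifies the optimum once $T\sqrt K$ exceeds a constant.

### 4.5 Algorithm Properties

The first property holds on all inputs and is proved in Appendix A.

**Theorem 1** *For every model and every $x$ with $Z(x)>0$,* `FestinaLente` *returns a most probable labeling.*

The main result and its corollary are proved in Appendix B.

**Theorem 2** *For every model there is a function $q\ge0$ with $\sum_xq(x)\le1$ such that, on every $x$ with $Z(x)>0$,* `FestinaLente` *runs in time*
$$O\!\left(\min\left\{TK^2,\;TK+T^{1/3}\left(\frac{K\,q(x)}{V(x)}\right)^{2/3}\right\}\right).$$

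Note that $q/V=(q/Z)/p$. Whatever the source of the data, the decoder can be slow for only two reasons: the labeling is ambiguous, or the fixed function $q$ predicts the observations much better than the model does. On data from the model, the second is unlikely.

**Corollary 1** *Let $(X,Y)$ be drawn from any model, and let $\mathcal T$ be the running time on $X$.*

*(a) With probability at least $1-\delta$, $\;\mathcal T=O\big(TK+T^{1/3}(K/(\delta\,p(X)))^{2/3}\big)$.*

*(b) Let $\mathcal E$ be either the event $p(X)\ge1/L$, or the event that $Y$ is among the $L$ most probable labelings of $X$, with ties broken by any fixed rule. Then*
$$\mathbb E[\mathcal T\,1_{\mathcal E}]=O\big(TK+T^{1/3}(KL)^{2/3}\big).$$

*(c) For an absolute constant $c$, stopping the algorithm after $cTK$ steps gives a decoder whose probability of not returning $Y$ exceeds the minimum possible by at most $1/(T\sqrt K)$.*

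To state the lower bounds, call a randomized decoder *reliable* if it returns a most probable labeling with probability at least $2/3$ on every input. We count its expected number of probes.

**Theorem 3** *Let $K\ge48$ and $T\ge4$.*

*(a) For every $2\le L\le TK^2$ there is a model in which, with probability at least $1/4$, the sequence $X$ has $p(X)\ge1/L$ and forces every reliable decoder to make $\Omega(TK+T^{1/3}(KL)^{2/3})$ probes.*

*(b) Let $T\le K/6$. There is a model with $H\le5$ in which $X$ forces $\Omega(TK^2)$ probes with probability at least $1/4$. There is also a model with a sequence $x$ that has $p(x)=1$ and forces $\Omega(TK^2)$ probes.*

*(c) Let $T\ge\log_2K$. For every reliable decoder that has no index, there is a model in which $\mathbb E[\text{probes}\cdot1_{p(X)=1}]=\Omega(K^2)$. This holds even if the decoder knows the largest horizontal weight.*

The proof is in Appendix C. Part (a) matches Corollary 1(b). Part (b) shows that a small number of label errors does not suffice for fast exact decoding, and that some assumption on the data is needed. Part (c) applies to `CarpeDiem`. For $T=\lceil\log_2K\rceil$, it separates every decoder without an index, at cost $\Omega(K^2)$, from `FestinaLente`, at cost $O(K\log K)$.

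These lower bounds use time-varying matrices. They do not rule out gains from other kinds of preprocessing, such as algebraic methods for one fixed matrix.

## 5. Extensions

### 5.1 Transitions That Depend on the Observations

Suppose that $A_t$ and $b_t(k,\cdot)$ are arbitrary functions of $x_1,\dots,x_{t-1}$. For instance, features of the earlier observations may select a matrix from a presorted family. The reference weights can no longer be precomputed, but the forward sweep needs only sorted rows. We replace the backward sweep by reading all edges into selected vertices, in the manner of `CarpeDiem` (Appendix D).

**Theorem 4** *For such models there is an exact decoder that uses only sorted rows and individual weights. It runs in time*
$$O\!\left(TK\log\left(2+\frac{q(x)}{V(x)}\right)+K\sqrt{\frac{T\,q(x)}{V(x)}}\right)$$
*for some $q\ge0$ with $\sum_xq(x)\le1$. In particular, $\mathbb E[\mathcal T\,1_{\mathcal E}]=O(TK)$ for the event $\mathcal E$ that its output equals $Y$.*

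### 5.2 The Forward-Backward Computation

Training requires likelihoods and posterior expectations, and the latter can be estimated from samples. Here we keep the heavy edges and sample the others, much as in the particle filter of Fearnhead and Clifford (2003). Samples that reach the same label are merged. We store prefix sums of the sorted rows, so that each draw costs $O(\log K)$ after $O(K)$ further work per layer.

```
z_1 ← ⟨π,b_1⟩;  φ_1(k) ← π(k) b_1(k)/z_1
for t = 2,…,T do
    let f_t(j,k) denote φ_{t−1}(j) A_t(j,k)
    ω_t ← f_t on the edges with f_t > λ, and 0 elsewhere
    ℓ ← total f_t-mass of the other edges;  N ← ⌈ℓ/λ⌉
    draw N of those edges independently, proportionally to f_t,
        adding ℓ/N to ω_t at each draw
    r̂_t(k) ← Σ_j ω_t(j,k);  z_t ← ⟨r̂_t,b_t⟩
    if z_t = 0 then return Ẑ = 0 and any labeling
    φ_t(k) ← r̂_t(k) b_t(k)/z_t
draw Ŷ_T from φ_T, then each Ŷ_{t−1} from ω_t(·,Ŷ_t)/r̂_t(Ŷ_t)
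return Ẑ = z_1⋯z_T and Ŷ
```
**Algorithm 4:** Sparse forward filtering and backward sampling.

**Theorem 5** *Let $X$ be drawn from any model, let $0<\varepsilon<1$, and set $\lambda=\varepsilon^2/(TK)$. Then $(X,\hat Y)$ is within total variation distance $\varepsilon$ of $(X,Y)$, and $\mathbb E|\hat Z/Z(X)-1|\le2\varepsilon$. The running time is always $O(\varepsilon^{-2}T^2K\log K)$, and with probability at least $1-2\varepsilon$ it is*
$$O\big(TK(1+H/\varepsilon^3)\log K\big).$$

The proof is in Appendix D. For constant $\varepsilon$, sampling costs $O(TK\log K)$ in the first model of Theorem 3(b), whereas exact maximization costs $\Omega(TK^2)$.

## 6. Conclusions

We have determined the cost of exact decoding from a sorted index on data from the model. It is governed by the posterior probability of the answer, and it requires no help from local evidence or from the structure of the transitions. The two classical inference tasks are each cheap when the corresponding prediction is reliable: maximization when the whole labeling can be guessed, and sampling when few labels are missed.

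Several questions remain. We have not evaluated the algorithms experimentally, and the size of $q/Z$ for discriminatively trained models on real data is an empirical matter. We also do not know the optimal dependence on $T$ and $H$ in Theorem 5.

## Appendix A. Soundness

**Lemma 1** *In each round, Algorithm 3 collects every edge of every labeling $y$ with $P(x,y)>0$ and $P(x,y)\ge\tau$.*

**Proof** By induction on $t$, $u_t(y_t)$ is at least the product of the factors of $P(x,y)$ up to and including $b_t(y_t)$. By backward induction, $v_t(y_t)$ is at least the product of the factors from $b_t(y_t)$ onward. Thus the edge $(j,k)=(y_{t-1},y_t)$ satisfies
$$u_{t-1}(j)A_t(j,k)v_t(k)\ge P(x,y).\tag{4}$$
In particular, both its masses are positive. If $C_t=0$, then $F_t=0$ or $G_t=0$, so the edge is heavy in one direction and is collected.

Let $C_t>0$, and suppose that lines 1 and 2 miss the edge. Its forward mass is below $F_t/N_t$, so (4) gives $v_t(k)>\tau N_t/F_t$. Its backward mass is below $G_t/N_t$, so (4) gives $u_{t-1}(j)/\mu_{t-1}(j)>\tau N_t/G_t$. Line 3 therefore collects it. ■

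**Proof of Theorem 1** If a round returns, it has found a labeling of probability at least $\tau$, so $V(x)\ge\tau$. By Lemma 1 the collected edges contain an optimal labeling, and the round returns one. If no round returns, the full Viterbi algorithm is used. ■

## Appendix B. Complexity

The quantities $u_{t-1},a_t,Q_{t-1},F_t,U_t$ are functions of the prefix $x_{<t}$. The quantities $v_t,c_{t-1},R_t,G_t,W_t$ are functions of the suffix $x_{\ge t}$. A bar denotes the unweighted sum over all values of that prefix or suffix. For example, $\bar F_t=\sum_{x_{<t}}F_t$ and $\bar v_t=\sum_{x_{\ge t}}v_t$.

Since $a_t$ and $c_t$ do not depend on $x_t$, and $\sum_{x_t}b_t(k)=1$, we have
$$\sum_{x_t}Q_t=Q_{t-1},\qquad\sum_{x_t}R_t=R_{t+1}.\tag{5}$$
Thus $Q_T$ is a probability distribution on $x$ with prefix marginals $Q_t$. Likewise, $R_1$ is one with suffix marginals $R_t$.

**Lemma 2** *For every $x$ there are at most $2TK$ forward-heavy edges and at most $11TK$ backward-heavy edges. Moreover,*
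$$\langle\mathbf 1,u_T\rangle\le2Q_T,\qquad\sum_t\bar F_t\le2,\qquad\sum_t\bar G_t\le11.$$

**Proof** Let $n_t$ be the number of forward-heavy edges of layer $t$, and put
$$m_t=\langle\mathbf 1,u_t\rangle/Q_t=\langle\mathbf 1,a_t\rangle/Q_{t-1}.$$
Then $m_1\le1+1/T$. For $t\ge2$,
$$a_t(k)\le\theta Q_{t-1}+\sum_{j:\,(j,k)\text{ forward-heavy}}\big(u_{t-1}(j)A_t(j,k)-\theta Q_{t-1}\big).$$
The forward-heavy edges have total mass $\langle\mathbf 1,u_{t-1}\rangle-F_t$. Summing over $k$ and dividing by $Q_{t-1}$ gives
$$m_t\le m_{t-1}+\frac1T-\theta n_t-\frac{F_t}{Q_{t-1}}.$$
Consequently,
$$m_T+\sum_{t=2}^T\left(\theta n_t+\frac{F_t}{Q_{t-1}}\right)\le2.\tag{6}$$
This bounds $m_T$ and $\sum_t n_t$. Averaging (6) under $Q_T$ gives $\sum_t\bar F_t\le2$.

For the other direction, let $n'_t$ count the backward-heavy edges, and put
$$m'_t=\langle\mu_t,v_t\rangle/R_t=\langle\mu_t,c_t\rangle/R_{t+1}.$$
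By (3), $m'_T\le3$, and the total backward mass of layer $t$ is at most $(1+1/T)\langle\mu_t,v_t\rangle$. The same argument, applied to $\mu_{t-1}(j)c_{t-1}(j)$, gives
$$m'_{t-1}\le\left(1+\frac1T\right)m'_t+\frac1T-\theta n'_t-\frac{G_t}{R_t}.$$
Unroll this recurrence, using $m'_1\ge0$ and $1\le(1+1/T)^s\le e$ for $0\le s\le T$. We obtain
$$\sum_{t=2}^T\left(\theta n'_t+\frac{G_t}{R_t}\right)\le4e<11.$$
This bounds $\sum_t n'_t$, and averaging under $R_1$ bounds $\sum_t\bar G_t$. ■

**Lemma 3** `FestinaLente` *runs in time $O(\min\{TK^2,\;TK+C/V^{2/3}\})$.*

**Proof** By Lemma 2 the sweeps take $O(TK)$ time.

Consider a round and a layer with $C_t>0$. Besides edges that are heavy in the relevant direction, lines 1 and 2 each collect at most $N_t$ edges, by the definitions of $F_t$ and $G_t$. Each scan reads at most one additional entry per list. Since $C_t^3=\tau^2N_t^3$,
$$|J|\,|J'|\le\frac{U_tG_t}{\tau N_t}\cdot\frac{W_tF_t}{\tau N_t}=\frac{C_t^3}{\tau^2N_t^2}=N_t.$$
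The $N_t$ sum to at most $B$, and $B\ge TK$. Hence the round, including its sparse Viterbi recursion, takes $O(B)$ time.

By Lemma 1 a round returns whenever $\tau\le V$, that is, whenever $B\ge C/V^{2/3}$. Budgets double, and the full Viterbi algorithm is called only once $B\ge TK^2$. The bound follows. ■

**Lemma 4** *For either version of the index, $\sum_{t=2}^T\bar U_t\bar W_t\le11TK^2$.*

**Proof** Bound each maximum in Algorithm 2 by a sum, and use (5). This gives
$$\bar u_1\le\pi+\theta\mathbf 1,\qquad\bar u_t\le\bar u_{t-1}A_t+\theta\mathbf 1,\tag{7}$$
and
$$\bar v_T(j)=1,\qquad\bar v_t(j)\le\frac{\theta}{\mu_t(j)}+\sum_kA_{t+1}(j,k)\bar v_{t+1}(k).$$
Unrolling the last inequality, with the empty matrix product equal to the identity, yields
$$\bar W_t\le K+\sum_{s=t}^{T-1}\sum_j\frac{\theta\,(\mathbf 1A_{t+1}\cdots A_s)(j)}{\mu_s(j)}.\tag{8}$$

For version (1), Equation 7 gives $\bar u_t\le\mu_t$, so $\bar U_t\le K$. Also $\mu_s\ge\theta\sum_{t\le s}\mathbf 1A_{t+1}\cdots A_s$. Summing (8) over $t$ therefore gives $\sum_t\bar W_t\le2TK$, which proves the claim.

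For version (2), the inequality $(T/(T+1))^s\ge1/e$ for $s\le T$ implies
$$\sum_{s=0}^{T-1}(\pi/T+\theta\mathbf 1)A^s\le e\mu.$$
Then (8) gives $\bar W_t\le(1+e)K$ for every $t$, and (7) gives
$$\sum_{t=1}^T\bar u_t\le\sum_{s=0}^{T-1}(\pi+T\theta\mathbf 1)A^s\le eT\mu.$$
Hence $\sum_t\bar U_t\le eTK$. Finally, $e(1+e)<11$. ■

**Proof of Theorem 2** Define
$$\Phi(x)=\sum_t\frac{F_tW_t}{\bar W_t},\qquad\Psi(x)=\sum_t\frac{U_tG_t}{\bar U_t}.$$
Each numerator is a function of $x_{<t}$ times a function of $x_{\ge t}$, so its sum over $x$ factorizes. By Lemma 2,
$$\sum_x\Phi(x)=\sum_t\bar F_t\le2,\qquad\sum_x\Psi(x)=\sum_t\bar G_t\le11.$$
Hölder's inequality and Lemma 4 give
$$C=\sum_t\left(\frac{F_tW_t}{\bar W_t}\right)^{1/3}\left(\frac{U_tG_t}{\bar U_t}\right)^{1/3}(\bar U_t\bar W_t)^{1/3}\le(11TK^2\,\Phi\Psi)^{1/3}.$$
By the Cauchy–Schwarz inequality,
$$\sum_xC(x)^{3/2}\le K\sqrt{11T}\sum_x\sqrt{\Phi(x)\Psi(x)}\le K\sqrt{242\,T}<16K\sqrt T.$$
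Set $q(x)=C(x)^{3/2}/(16K\sqrt T)$. Then $\sum_xq(x)\le1$ and $C/V^{2/3}=T^{1/3}(16Kq/V)^{2/3}$. Lemma 3 completes the proof. ■

**Proof of Corollary 1** (a) We have $\mathbb E[q(X)/Z(X)]\le1$. Apply Markov's inequality.

(b) For the first event,
$$\mathbb E[1_{\mathcal E}\,q/V]=\sum_{x:\,p(x)\ge1/L}q(x)/p(x)\le L.$$
For the second, each $x$ contributes at most $L$ labelings, each of probability at most $V(x)$, so the same bound holds. In both cases Jensen's inequality gives $\mathbb E[1_{\mathcal E}(q/V)^{2/3}]\le L^{2/3}$.

(c) Let $y^*(x)$ be the output of the untruncated algorithm, which minimizes the error probability. By Theorem 2 the algorithm finishes within $cTK$ steps whenever $q/V\le T\sqrt K$. Since $\mathbb E[1_{Y=y^*(X)}\,q/V]\le1$, Markov's inequality gives
$$\Pr\big[Y=y^*(X),\;q/V>T\sqrt K\big]\le\frac1{T\sqrt K}.\qquad■$$

## Appendix C. Lower Bounds

We use the block sensitivity argument of Nisan (1991). Suppose that a modification of the model makes all previously optimal labelings of $x$ suboptimal. A reliable decoder returns one of those labelings with probability at least $2/3$ before the modification and at most $1/3$ after it. On the original input it must therefore probe a modified cell with probability at least $1/3$. Thus $N$ modifications of disjoint sets of cells force $N/3$ expected probes.

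**Proof of Theorem 3** We use version (1) of the index. Unused labels are absorbing and have initial probability zero.

*The term $TK$.* Let every $A_t$ be the identity. Give label 1 initial probability $1/2$, and divide the rest equally among the other labels. Let all emissions be uniform on $2K$ symbols. Then $p(x)=1/2$ for every $x$.

For any $t$ and any $k\ne1$, replacing $b_t(k,\cdot)$ by the point mass at $x_t$ makes the constant labeling $k$ the unique optimum. These modifications are disjoint, so $T(K-1)/3$ probes are needed.

*The main construction.* Let $n$ be the largest power of two not exceeding $K/3$, so that $n\ge16$ and $K<6n$. Choose $\rho\in(0,1)$ and powers of two $d\le n/2$ and $M\le n^T$. Put $m=n/d$. Fix distinct numbers $w_0,\dots,w_{d-1}\ge1/(2Td)$ with sum $1/T$. There are three groups of $n$ labels.

- *Sources* $s(i,g)$, for $1\le i\le m$ and $0\le g<d$, each have initial probability $\rho/n$. A source stays in place with probability $1-1/T$, and moves to the sink $z(i,h)$ with probability $w_{(g+h)\bmod d}$.
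- *Sinks* $z(i,h)$, indexed in the same way, are absorbing and have initial probability zero.
- *Main labels* have total initial probability $1-\rho$. A path that starts among them chooses, at each time $t$, uniformly among the first $n_t$ of them. Here $n_t\le n$ and $\prod_tn_t=M$.

At times $1$ and $T$, sources and sinks emit their block number $i$, and main labels emit a uniform block number. All other observations are blank.

Call $x$ *crossed* if $x_1=i$ and $x_T=i'$ with $i\ne i'$. This has probability $(1-\rho)(1-1/m)$. Only the $M$ main labelings can produce a crossed sequence. Each has probability $(1-\rho)/(m^2M)$, so $p(x)=1/M$.

Fix a crossed $x$. For each $t\ge2$ and each pair $(g,h)$, modify $A_t$ by replacing the edges
$$s(i,g)\to z(i,h),\qquad s(i',g)\to z(i',h)$$
with edges of the same weight
$$s(i,g)\to z(i',h),\qquad s(i',g)\to z(i,h).$$
The matrix remains stochastic. All sources in a layer have equal reference weight, so the vectors stored in the index are unchanged. Each new edge takes the position of an old edge in its sorted row and in its sorted column. The modification thus changes four matrix entries and four list cells, and different triples $(t,g,h)$ change disjoint cells.

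The labeling that stays at $s(i,g)$ and moves to $z(i',h)$ at time $t$ now has probability at least
$$\frac\rho n\left(1-\frac1T\right)^{T-2}\frac1{2Td}>\frac{\rho}{6nTd}.$$
It beats every main labeling provided that
$$\rho\,nM\ge6(1-\rho)\,Td^3.\tag{9}$$
Under (9), every crossed $x$ forces $(T-1)d^2/3$ probes.

*Part (a).* Take $\rho=1/2$, and let $M$ be the largest power of two not exceeding $L$. This is allowed because $L<36Tn^2\le n^T$. Crossed sequences have probability at least $1/4$.

If $nM<6T$, then $T^{1/3}(KL)^{2/3}=O(T)$ and the first construction suffices. Otherwise let $d$ be the largest power of two with $d\le n/2$ that satisfies (9). Since $(KL/T)^{1/3}\le K$, we have $d=\Omega((KL/T)^{1/3})$. This gives $\Omega(T^{1/3}(KL)^{2/3})$ probes. Use whichever construction gives the larger bound.

*Part (b).* Here $T\le n$. Take $d=n/2$, so that (9) forces $\Omega(TK^2)$ probes.

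For the first claim, take $\rho=1/T$ and $M=n^4$, with $n_t=1$ for $t>4$. Then (9) holds, and crossed sequences have probability at least $1/4$. Always answering with one fixed main labeling gives at most $4+\rho T=5$ expected errors.

For the second claim, take $\rho=1-n^{-4}$ and $M=1$. Again (9) holds, and crossed sequences have $p(x)=1$.

*Part (c).* Now let $n=\lfloor(K-1)/3\rfloor$. One absorbing main label has initial probability $1/2$ and emits uniform bits. Two groups $D_0,D_1$ of $n$ labels emit $0$ and $1$ respectively, and each of these labels has initial probability $1/(4n)$. A further $n$ absorbing labels emit a third symbol. In every layer, each label of $D_0\cup D_1$ has a single outgoing edge, its *pointer*. It leads to one of the latter $n$ labels, chosen independently and uniformly when the model is built.

With probability $1/2$ the observations form a bit string $x$, and then $p(x)=1$. Fix such an $x$. Choose $y_t\in D_{x_t}$ independently and uniformly, and redirect the pointer of $y_{t-1}$ in layer $t$ to $y_t$. The labeling $y$ now has probability $1/(4n)>2^{-T-1}$, so it beats the main labeling. The largest horizontal weight is 1 in both models.

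Let $S$ be the expected number of probes on the unmodified random model. Each of the first $\lfloor n/2\rfloor$ probes in a row discovers its pointer with conditional probability at most $2/n$. The expected number of rows receiving more probes than that is at most $2S/n$. Hence at most $4S/n$ pointers are discovered in expectation.

This run is independent of $y$. Each probe hits a new edge with probability at most $1/n^2$, and each discovered pointer is a redirected one with probability at most $1/n$. Reliability thus requires $5S/n^2\ge1/3$. Averaging over $x$ and fixing a suitable choice of pointers proves the claim. ■

## Appendix D. Proofs of the Extensions

Write $\beta_t(k)$ for the probability of $x_{\ge t}$ given $Y_t=k$ and $x_{<t}$. For fixed $k$ and $x_{<t}$, it sums to one over $x_{\ge t}$.

**Proof of Theorem 4** Run the forward sweep. Since $a_t$ still depends only on $x_{<t}$, the forward parts of (5) and Lemma 2 hold unchanged.

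Given a threshold $\tau>0$, make the following backward pass. Set $w_T=b_T$. For $t=T,\dots,2$, let
$$N_t=\sqrt{KF_t\langle\mathbf 1,w_t\rangle/\tau}$$
and collect the forward-heavy edges. If $N_t>0$, also collect all edges of forward mass at least $F_t/N_t$, and all edges into labels $k$ with $w_t(k)>\tau N_t/F_t$. There are at most $N_t/K$ such labels. Then set
$$w_{t-1}(j)=b_{t-1}(j)\max_{k:\,(j,k)\text{ collected}}A_t(j,k)w_t(k),$$
where an empty maximum is zero. The pass takes $O(TK+\sum_tN_t)$ time. It yields $V'=\max_k\pi(k)w_1(k)\le V$, the best probability attainable on the collected edges.

Suppose that $\tau\le V$, and let $y$ be optimal. We claim, by backward induction, that $w_t(y_t)$ is at least the product of the factors of $P(x,y)$ from $b_t(y_t)$ onward. If this holds at $t$, the forward mass of $(y_{t-1},y_t)$ times $w_t(y_t)$ is at least $\tau$. When $F_t=0$, the edge is therefore heavy. Otherwise $N_t>0$, and either its mass is at least $F_t/N_t$ or $w_t(y_t)>\tau N_t/F_t$. In every case it is collected, and the induction continues. Hence $V'=V$.

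Start from $\tau_0=\max_ku_T(k)\ge V$, and halve $\tau$ until $V'\ge\tau$. The result is optimal, and the last threshold exceeds $V/2$. Define
$$\Gamma(x)=\sum_tF_t\langle\mathbf 1,\beta_t\rangle,\qquad q=\frac{Q_T}2+\frac{\Gamma}{4K}.$$
Lemma 2 gives $\sum_x\Gamma(x)\le2K$, so $\sum_xq(x)\le1$. It also gives $\tau_0\le2Q_T\le4q$, so there are $O(\log(2+q/V))$ passes. Since $w_t\le\beta_t$, the Cauchy–Schwarz inequality gives
$$\sum_tN_t\le\sqrt{TK\Gamma/\tau}\le2K\sqrt{Tq/\tau}.$$
Summing over the passes proves the time bound. That bound is $O(TK(1+q/V))$, and $\mathbb E[1_{\mathcal E}\,q/V]\le1$ as in Corollary 1. ■

**Proof of Theorem 5** We compare the actual run with a run that contains the true labeling. This change of measure is the one underlying particle Markov chain Monte Carlo (Andrieu et al., 2010).

*The comparison law.* Let $\mathbb P$ be the law of $(X,\omega,\hat Y)$ in the actual run. Let $\kappa_t$ be the law of $\omega_t$ given $\mathcal F_t=(x_{<t},\omega_{<t})$. Under $\kappa_t$, the mean of $\omega_t$ is $f_t$.

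Define a second law $\tilde{\mathbb P}$ on triples $(x,\omega,y)$. Draw $y_1$ from $\pi$ and $x_1$ from $b_1(y_1,\cdot)$. For $t\ge2$, draw $(\omega_t,y_t)$ with probability
$$\kappa_t(\omega_t)\,\frac{\omega_t(y_{t-1},y_t)}{\varphi_{t-1}(y_{t-1})},\tag{10}$$
then draw $x_t$ from $b_t(y_t,\cdot)$ and update $\varphi_t$ as in Algorithm 4. Inductively $\varphi_t(y_t)>0$, so (10) is well defined. Summing it over $\omega_t$ gives $A_t(y_{t-1},y_t)$. Hence under $\tilde{\mathbb P}$ the labels and observations follow the model, and from any time onward they continue to do so given the entire past.

Multiply the factors and use $\hat r_t(k)b_t(k)=z_t\varphi_t(k)$. This gives
$$\tilde{\mathbb P}(x,\omega,y)=\hat Z\,\varphi_T(y_T)\prod_{t=2}^T\kappa_t(\omega_t)\frac{\omega_t(y_{t-1},y_t)}{\hat r_t(y_t)}=\frac{\hat Z}{Z(x)}\,\mathbb P(x,\omega,y).\tag{11}$$
The same identity gives, by induction on $t$,
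$$\tilde{\mathbb P}(x_{<t},\omega_{\le t},y_{t-1}=j,y_t=k)=\omega_t(j,k)\prod_{s<t}z_s\prod_{s=2}^t\kappa_s(\omega_s).$$
Thus under $\tilde{\mathbb P}$, given $\mathcal F_t$, the variable $\omega_t$ still has law $\kappa_t$. Given also $\omega_t$, the edge $(y_{t-1},y_t)$ has law $\omega_t$, and $x_{\ge t}$ has law $\langle\hat r_t,\beta_t\rangle$.

*Accuracy.* Let $r_t=\varphi_{t-1}A_t$. We have $Z=z_1\langle r_2,\beta_2\rangle$ and $\langle\hat r_T,\beta_T\rangle=z_T$, while $\langle\hat r_t,\beta_t\rangle=z_t\langle r_{t+1},\beta_{t+1}\rangle$ for $2\le t<T$. Therefore, $\tilde{\mathbb P}$-almost surely,
$$\frac{\hat Z}{Z}=\prod_{t=2}^T\frac{\langle\hat r_t,\beta_t\rangle}{\langle r_t,\beta_t\rangle}.$$
Given $\mathcal F_t$ and $\omega_t$, the expected logarithm of the $t$-th factor is the Kullback–Leibler divergence between two mixtures of the laws $\beta_t(k)$. By the data processing inequality and $\ln s\le s-1$, it is at most
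$$\mathrm{KL}(\hat r_t\,\|\,r_t)\le\sum_{k:\,r_t(k)>0}\frac{(\hat r_t(k)-r_t(k))^2}{r_t(k)}.$$
Under $\kappa_t$, the variable $\hat r_t(k)$ has mean $r_t(k)$. It is a nonnegative constant plus independent terms in $[0,\lambda]$, so its variance is at most $\lambda r_t(k)$. Each layer thus contributes at most $\lambda K$ in expectation. By (11),
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\lambda TK=\varepsilon^2.$$
Pinsker's inequality bounds the total variation distance between the two laws by $\varepsilon$. This proves the claim on $\hat Y$. By (11), $\mathbb E|\hat Z/Z-1|$ is twice that distance.

*Running time.* The number of edges kept or drawn in layer $t$ is at most
$$1+\sum_{j,k}\min\{1,f_t(j,k)/\lambda\}.$$
This is at most $1+1/\lambda$, which gives the unconditional bound. By treating the largest edge into each label separately, it is also at most
$$1+K+e_t/\lambda,\qquad\text{where}\quad e_t=1-\sum_k\max_jf_t(j,k).$$

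Under $\tilde{\mathbb P}$, given $\mathcal F_t$, the edge $(y_{t-1},y_t)$ has law $f_t$. So $\tilde{\mathbb E}e_t$ is the least error probability in guessing $y_{t-1}$ from $(\mathcal F_t,y_t)$. It is at most the least error in guessing it from $(x_{<t},y_t)$. By the Markov property, adding $x_{\ge t}$ to the latter information does not help. Hence $\tilde{\mathbb E}e_t$ is at most the least error in guessing $y_{t-1}$ from $x$ alone.

Summing over $t$ gives $\tilde{\mathbb E}\sum_te_t\le H$. The event $\sum_te_t>H/\varepsilon$ therefore has probability at most $\varepsilon$ under $\tilde{\mathbb P}$, and at most $2\varepsilon$ under $\mathbb P$. Outside this event, $O(TK(1+H/\varepsilon^3))$ edges are processed, at cost $O(\log K)$ each. ■
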